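# A Sharp Threshold for Underinvestment in Electric Vehicle Charging with Competing Investors and Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Tong found that a monopolist who builds many equally costly charging stations invests less than a social planner would. We extend the comparison to any number of competing investors with indivisible sites of arbitrary quality and cost, assuming logit preferences and no budget limits. The outcome depends on the diversion ratio $\theta$, the fraction of a new station's demand that comes from existing public stations. We find the exact threshold below which, in every pure-strategy equilibrium, closing stations lowers welfare and no single portfolio can be socially improved without spending more. Arbitrarily close above it, some markets overbuild.

When welfare is total surplus and the network-effect coefficient is at most one, the threshold is $3-\sqrt5$. In that case the social optimum has at least the market's electric vehicle share if $\theta$ plus a station-size term is at most $3-\sqrt5$, and at least its spending if $\theta\le1/7$. For a single investor we allow any continuous preference distribution, any costs and any budget. For identical sites under logit or uniform preferences we also find the asymptotic size of his shortfall.

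## 1. Introduction

Electric vehicles (EVs) and public charging stations depend on each other. Drivers value an EV more when stations are plentiful, and stations earn more when EVs are common. Public support for charging is often defended on the ground that private investors ignore part of this benefit.

Yu, Li and Tong (2015) formalized the argument in a sequential game with one investor. Their Theorem 5 says that a planner builds more stations than the investor, provided the investor builds many. It covers two preference distributions, and its proof uses equal building costs and a continuous relaxation. They suggest that the market failure caused by network effects would persist under competition.

Competition, however, adds an opposing force. A new station takes customers from rivals and changes their prices, and its owner ignores their losses. This paper determines how far underinvestment survives that force.

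### 1.1 Summary of results

We let any number of investors choose sites and then compete in prices. Sites are indivisible and may differ arbitrarily. Preferences are logit and budgets are unlimited. Let $\theta^*$ be the diversion ratio at a pure-strategy equilibrium, and let $\beta$ be the weight of charging utility in the vehicle choice.

Theorem 3 gives a threshold $\bar\theta$ for every $\beta$ and every welfare weight on consumers. If $\theta^*\le\bar\theta$, closing any set of stations lowers welfare. Moreover, a planner who can improve on one investor's portfolio must spend more on it, which means more stations when costs are equal. No larger threshold works. For total surplus, $\bar\theta=3-\sqrt5\approx0.764$ when $\beta\le1$, and a second closed form holds when $\beta\ge5/4$.

Theorem 4 lets the planner change all portfolios at once and assumes $\beta\le1$. For total surplus, the planner's EV share is at least the market's whenever $\theta^*+\delta^*\le3-\sqrt5$, where $\delta^*\le\theta^*$ measures the largest station. This constant is also best possible. The planner's total spending is at least the market's when $\theta^*\le1/7$, a constant we do not claim to be sharp.

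Theorem 2 concerns one investor. For any continuous preference distribution, costs and budget, either his network is socially optimal or the planner spends strictly more. With an unlimited supply of identical sites and logit or uniform preferences, an investor who builds $N$ stations falls short by an explicit constant times $N/\ln N$ as the building cost tends to zero.

### 1.2 Related works and organization

The tension between consumer gains and business stealing goes back to Spence (1976) and Mankiw and Whinston (1986). Anderson, de Palma and Nesterov (1995) prove excess variety for symmetric single-product firms with log-concave tastes. Anderson and de Palma (2001) study entry in asymmetric oligopoly, and our overbuilding example uses the familiar device of a small entrant facing large incumbents. Anderson and de Palma (2006) find too many firms and too few products per firm in a symmetric nested model.

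The closest work in method is that of Nocke and Schutz (2018a,b). We borrow their reduction of a portfolio to a scalar type and their use of share functions to solve the pricing game. Following Farrell and Shapiro (1990), they also relate the effect of a merger on consumers and outsiders to the outsiders' shares. For $\beta=1$ our marginal externality is their logit external effect. Our contribution is the non-marginal comparison of investment equilibria with the planner's choice, together with its sharp threshold. The first part of Theorem 2 is a monotone comparative statics argument in the manner of Topkis (1978).

On the EV side, Li et al. (2017), Li (2019) and Springel (2021) estimate network effects and evaluate policies. Luo, Huang and Gupta (2018) model station placement by competing providers. We know of no earlier threshold theorem for this market.

Section 2 defines the game. Section 3 treats consumers, and Section 4 treats investors and welfare. Section 5 interprets the conditions and Section 6 concludes. Proofs are in the appendices.

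## 2. A Sequential Game Model

### 2.1 The investors' decision model

Investors $j=1,\dots,n$ have disjoint finite lists of candidate sites. Site $i$ has favorability $f_i$, marginal cost $c_i$ and building cost $F_i>0$. Investor $j$ builds a portfolio $\mathcal C_j$ from his list and sets a price $\rho_i$ at each of its stations. The network is $\mathcal C=\bigcup_j\mathcal C_j$, and we write $F(A)=\sum_{i\in A}F_i$. His payoff is his operating profit $\Pi_j$ minus $F(\mathcal C_j)$.

### 2.2 The consumer's decision model

Consumers are as in Yu, Li and Tong (2015) and have unit mass. An EV owner charges where $\alpha_1f_i-\alpha_2\rho_i+\epsilon_i$ is largest. Here $\alpha_2>0$, the $\epsilon_i$ are independent type I extreme value variables, and option $i=0$ is home charging at a fixed price.

A consumer buys an EV if $\beta>0$ times her expected charging utility, plus a constant $a$, is at least her relative taste $\xi$ for a gasoline vehicle. The constant collects vehicle prices and the utility of refueling. The coefficient $\beta$ is called $\beta_1$ in the original model.

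### 2.3 The sequential game

Investors first choose portfolios simultaneously. They then observe the network and choose prices simultaneously. Consumers move last. An *equilibrium* is the network built in a pure-strategy subgame perfect equilibrium. As in the original model, the planner chooses sites and leaves prices to the operators.

## 3. Consumer Decisions

We measure money in units of $1/\alpha_2$. Let $t_i=\alpha_2(\rho_i-c_i)$ be the markup at site $i$, and put
$$v_i=e^{\alpha_1f_i-\alpha_2c_i},\qquad q_0=e^{\alpha_1f_0-\alpha_2\rho_0},\qquad q=q_0+\sum_{i\in\mathcal C}v_ie^{-t_i}.$$
We call $q$ the *attraction* of the network. Expected charging utility is $\ln q$ up to a constant, which we absorb in $a$. The EV share is therefore $\eta(q)=\Pr(\xi\le\beta\ln q+a)$, and a fraction $P_0=q_0/q$ of owners charge at home.

Throughout, $\xi$ is integrable with a continuous distribution function. In the *logit case*, $\eta=q^\beta/(q^\beta+K)$ for some $K>0$. In the *uniform case*, $\xi$ is uniform on $[-1,1]$.

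Put $\phi(q)=\eta(q)/q$. Station $i$ has demand $v_ie^{-t_i}\phi(q)$. Expected consumer utility is $\beta\Psi(q)$ plus a constant, where $\Psi(q)=\int_{q_0}^q\phi$. For a weight $\omega>0$, welfare is
$$W(\mathcal C)=\omega\Psi(q)+\sum_j\Pi_j-F(\mathcal C),$$
evaluated at the prices the operators choose. Total surplus in money corresponds to $\omega=1$. The objective of Yu, Li and Tong corresponds to $\omega=\alpha_2\beta$.

In the logit case define
$$\sigma(q)=1-\beta(1-\eta(q)),\qquad h(q)=-\frac{\phi'(q)}{\phi(q)}=\frac{\sigma(q)}q,\qquad \theta(q)=h(q)(q-q_0).$$
The function $\sigma$ is strictly increasing with range $(1-\beta,1)$. At fixed prices, a small new station that adds $dq$ to the attraction gains demand $\phi\,dq$, while existing public stations lose $\theta\phi\,dq$. Thus $\theta$ is the *diversion ratio*. It is negative when new adopters more than replace the customers lost.

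## 4. Investor Decisions

### 4.1 Notation and assumptions

The *type* of a portfolio $A$ is $v(A)=\sum_{i\in A}v_i$, and $V_j=v(\mathcal C_j)$. One star marks an equilibrium and two stars mark a social optimum. Except in Section 4.3, we assume the logit case and no budget constraints.

### 4.2 Equilibrium charging prices

For $V>0$, let $\kappa=\kappa(V,q)>0$ solve
$$\kappa\,e^{1/(1-y)}=V,\qquad y=h(q)\kappa<1, \tag{1}$$
and put $\kappa(0,q)=0$. Appendix A shows that the solution exists and is unique. Write $y(V,q)$ for the corresponding $y$, and put
$$s(V,q)=\frac{\kappa}{q},\qquad \pi(V,q)=\frac{\phi(q)\kappa}{1-y}.$$

**Theorem 1 (Charging prices).** *Every network has a unique pure price equilibrium. Its attraction $Q$ is the unique root of*
$$\frac{q_0}{q}+\sum_js(V_j,q)=1, \tag{2}$$
*whose left side is strictly decreasing in $q$. Investor $j$ sets the markup $1/(1-y(V_j,Q))$ at all his stations and earns $\Pi_j=\pi(V_j,Q)$. Both $Q$ and $\Pi_j$ are continuous in the types and strictly increasing in $V_j$.*

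*Proof.* See Appendix A. ∎

### 4.3 Social welfare with one investor

Let $n=1$. If several prices are optimal, the investor uses the lowest optimal nonnegative common markup.

**Theorem 2 (One investor).**

1. *Allow any continuous distribution of $\xi$, any sites and costs, and any budget common to investor and planner. Then $\eta^{**}\ge\eta^*$. Unless $\mathcal C^*$ is itself socially optimal, $F(\mathcal C^{**})>F(\mathcal C^*)$, and hence $|\mathcal C^{**}|>|\mathcal C^*|$ if building costs are equal.*

2. *Suppose there is no budget and an unlimited supply of identical sites with building cost $F_0$. As $F_0\to0$, the numbers of stations satisfy $N^*\to\infty$ and*
$$N^{**}-N^*\sim\frac{\omega}{m}\,\frac{N^*}{\ln N^*},$$
*where $m=\min\{\beta,1\}$ in the logit case and $m=1$ in the uniform case.*

*Proof.* See Appendix B. ∎

The exception in part 1 is necessary even for large networks, since the investor may already build every site. The proof of Yu, Li and Tong likewise ends with a weak inequality.

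### 4.4 Social welfare with competing investors

Put $D(y)=1-y+y^2$ and $b(y)=y/D(y)$. For $s\ge0$ with $\sigma s<1$, let
$$R(s,\sigma)=b(\sigma s)\left[1+(\beta-1)\frac{(1-\sigma)s^2}{1-\sigma s}\right]. \tag{3}$$
Appendix A shows that when a rival expands, an operator with charging share $s$ loses $R$ for each unit that consumers gain.

Call $(\sigma;s_1,\dots,s_r)$ *admissible* if $\max\{0,1-\beta\}<\sigma<1$, all $s_k>0$, and $\sum_ks_k<1$. Define
$$\bar\theta=\inf\Big\{\sigma\sum_ks_k:\ (\sigma;s_1,\dots,s_r)\text{ admissible},\ \sum_kR(s_k,\sigma)>\omega\Big\},$$
with $\inf\emptyset=\infty$. This number depends only on $\beta$ and $\omega$. Although it is defined through marginal effects, it governs changes of any size.

For an equilibrium with attraction $q^*$, put
$$\theta^*=\theta(q^*),\qquad \delta^*=\max_{i\in\mathcal C^*}y(v_i,q^*),$$
with $\delta^*=0$ for the empty network. When $\beta\le1$, (1) and (2) give $\delta^*\le\theta^*$ and $\delta^*\le\max_iv_i/(eq^*)$. So $\delta^*$ is small when each station is small relative to the network.

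**Theorem 3 (Underinvestment threshold).** *Assume the logit case and no budgets. Let $\beta,\omega>0$, with any number of investors and any sites and costs.*

1. *Let $\mathcal C^*$ be an equilibrium with $\theta^*\le\bar\theta$. Every proper subset of $\mathcal C^*$ has strictly lower welfare. If replacing one portfolio $\mathcal C_j^*$ by $A$ raises welfare, then $F(A)>F(\mathcal C_j^*)$, and hence $|A|>|\mathcal C_j^*|$ if building costs are equal.*

2. *Suppose $\bar\theta<\infty$ and let $\varepsilon>0$. There is a market with equal building costs whose unique equilibrium has $\theta^*<\bar\theta+\varepsilon$, $\delta^*<\varepsilon$ and $|\mathcal C^*|>1/\varepsilon$, and in which closing one station raises welfare. Every social optimum of this market has strictly fewer stations and a strictly lower EV share.*

3. *For $\omega=1$,*
$$\bar\theta=\begin{cases}3-\sqrt5,&0<\beta\le1,\\[2pt] \tfrac12\big(1+\beta-\sqrt{(\beta-1)(\beta+3)}\big),&\beta\ge5/4,\end{cases}$$
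*and $0.6<\bar\theta\le3-\sqrt5$ for $1<\beta<5/4$.*

*Proof.* See Appendix C. ∎

A planner may also expand some investors while shrinking others. The next theorem allows such reallocations. It assumes $\beta\le1$, the usual range for a nested logit model.

**Theorem 4 (Social optimum).** *Assume the logit case, no budgets and $\beta\le1$. Let $\mathcal C^*$ be any equilibrium and $\mathcal C^{**}$ any social optimum.*

1. *If $\theta^*+\delta^*\le\min\{\bar\theta,1\}$, then $\eta^{**}\ge\eta^*$.*

2. *If $\omega\ge1$ and $\theta^*\le1/7$, then $F(\mathcal C^{**})\ge F(\mathcal C^*)$, and hence $|\mathcal C^{**}|\ge|\mathcal C^*|$ if building costs are equal.*

*Proof.* See Appendix D. ∎

For $\omega=1$ the bound in part 1 is $3-\sqrt5$, and Theorem 3(2) shows that it cannot be raised.

## 5. Discussions

### 5.1 Reading the conditions

The diversion ratio can be written as
$$\theta=(1-P_0)\big(1-\beta(1-\eta)\big).$$
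Computing it requires no knowledge of ownership or building costs.

Take $\omega=1$ and $\beta\le1$. Since $\theta\le1-P_0$, Theorem 3(1) applies whenever at least 24% of charging takes place at home. Theorem 4(1) applies, whatever the station sizes, when at least 62% does. Theorem 4(2) applies when at least 86% does. A low EV share relaxes all three requirements.

### 5.2 How a market overbuilds

Let $\beta=\omega=1$, and let two operators each serve 40% of all consumers, so that $\theta=0.8$. A small third operator costs them $2b(0.4)=20/19$ for each unit that consumers gain. If he barely covers his building cost, his entry lowers welfare. Network effects alone therefore do not justify subsidizing every station in a mature, concentrated market. Environmental benefits are outside the model.

## 6. Conclusion

Under logit demand, underinvestment in each portfolio survives competition up to a sharp diversion threshold. For total surplus and $\beta\le1$, the same threshold, less a station-size term, ensures that the market's EV share does not exceed the planner's.

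Three questions remain open. The best constant for total spending lies between $1/7$ and $3-\sqrt5$ when $\omega=1$. We have not extended Theorem 4 to $\beta>1$. Finally, our results hold for every pure equilibrium that meets their conditions, but we do not prove that the site-selection stage always has a pure equilibrium.

## Appendix A. Proof of Theorem 1

We first compute the derivatives used throughout. Put $\psi(y)=e^{-1/(1-y)}/D(y)$.

**Lemma 1.** *Equation (1) has a unique solution, and $\kappa\le V$. For $V>0$, the share $s(V,q)$ is strictly decreasing in $q$. The partial derivatives are*
$$\kappa_V=(1-y)^2\psi(y),\qquad \kappa_q=-\frac{\kappa^2h'}{D(y)},\qquad \pi_V=\phi\,\psi(y),\qquad \pi_q=-\phi\,R(s,\sigma). \tag{4}$$

*Proof.* On $\{\kappa>0:h\kappa<1\}$, the left side of (1) has derivative $e^{1/(1-y)}D(y)/(1-y)^2>0$. It is at least $\kappa$, and it runs from $0$ to $\infty$ whatever the sign of $h$. This gives the first claim, and implicit differentiation gives $\kappa_V$ and $\kappa_q$.

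Since $q\sigma'=\beta^2\eta(1-\eta)=(1-\sigma)(\beta-1+\sigma)$ and $y=\sigma s$,
$$\kappa^2h'=s^2q\sigma'-sy=(\beta-1)(1-\sigma)s^2-y^2. \tag{5}$$
The first equality yields
$$q\,\partial_q\ln s=-\frac{(1-y)^2+sq\sigma'}{D(y)}<0.$$
Finally, $\pi=\phi\kappa\ln(V/\kappa)$ and $\ln(V/\kappa)-1=y/(1-y)$. Hence
$$\pi_V=\phi\Big(\frac\kappa V+\frac{y}{1-y}\kappa_V\Big)=\phi\psi(y),\qquad \pi_q=-\phi\frac{y}{1-y}\Big(1+\frac{\kappa^2h'}{D(y)}\Big).$$
By (5), the last expression equals $-\phi R$. ∎

*Proof of the theorem.* Fix the rivals' prices and consider an investor of type $V>0$. Write $\kappa_i=v_ie^{-t_i}$ for his stations and $\kappa=\sum_i\kappa_i$. By the log-sum inequality his profit satisfies
$$\phi(q)\sum_i\kappa_i\ln\frac{v_i}{\kappa_i}\le\phi(q)\,\kappa\ln\frac V\kappa, \tag{6}$$
with equality exactly when his markups are equal. So he uses a common markup $t$, which must be positive.

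His log-profit $L(t)$ tends to $-\infty$ at both ends of $(0,\infty)$. With $y=h(q)\kappa$ and $s=\kappa/q<1$, we have $L'=1/t-1+y$. At a critical point, (5) gives
$$L''=-(1-y)^2-y-\kappa^2h'=-(D(y)-sy)-s^2q\sigma'.$$
Here $D(y)-sy$ is positive if $y\le0$, and it is at least $(1-y)^2$ if $y>0$. Every critical point is therefore a strict local maximum. So there is exactly one, and it is the best response.

Price equilibria thus correspond exactly to solutions of (1) and (2). By Lemma 1, the left side of (2) is continuous, strictly decreasing in $q$ and strictly increasing in each type. It is at least $1$ at $q_0$ and tends to $0$ as $q\to\infty$. This proves existence, uniqueness, continuity and the monotonicity of $Q$.

When $V_j$ rises, so does $s_j=1-q_0/Q-\sum_{k\ne j}s(V_k,Q)$, and so do $\eta$ and $\sigma$. Hence $\Pi_j=\eta/(1/s_j-\sigma)$ rises strictly. ∎

## Appendix B. Proof of Theorem 2

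Inequality (6) holds for every distribution. The investor therefore chooses $\kappa=q-q_0$ to maximize
$$G(\kappa)\ln(V/\kappa),\qquad G(\kappa)=\eta(q_0+\kappa)\frac{\kappa}{q_0+\kappa}.$$
The function $G$ is nondecreasing, and it is strictly increasing where it is positive. By the tie-breaking rule, the chosen $\kappa$ depends only on $V$.

*Part 1.* The investor's payoff is no larger at $\mathcal C^{**}$ than at $\mathcal C^*$, so $\Psi(q^{**})\ge\Psi(q^*)$. Either $q^{**}\ge q^*$, or $\eta$ vanishes on $[q^{**},q^*]$. In both cases $\eta^{**}\ge\eta^*$.

Suppose $\mathcal C^*$ is not socially optimal. Then $\Psi(q^{**})>\Psi(q^*)$, so $\kappa^{**}>\kappa^*$, $\eta^{**}>0$ and $G(\kappa^{**})>G(\kappa^*)$. If $\mathcal C^*$ is empty, the claim follows because $\mathcal C^{**}$ is not.

Otherwise $\Pi^*\ge F(\mathcal C^*)>0$, so $G(\kappa^*)>0$. Adding the optimality inequalities for $\kappa^*$ and $\kappa^{**}$ gives
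$$\big(G(\kappa^{**})-G(\kappa^*)\big)\ln(V^{**}/V^*)\ge0.$$
The types differ because the two values of $\kappa$ do, so $V^{**}>V^*$. The optimality of $\mathcal C^*$ for the investor now gives
$$F(\mathcal C^{**})-F(\mathcal C^*)\ge\Pi^{**}-\Pi^*\ge G(\kappa^*)\ln(V^{**}/V^*)>0.$$

*Part 2.* Put $x=\ln V$ and $z=\ln\kappa$. The optimal $z$ tends to infinity with $x$. Indeed, since $G(\kappa)\le\kappa/q_0$, choices $\kappa\le\kappa_0$ earn at most $G(\kappa_0)x+O(1)$. For large $x$ they are beaten by a fixed choice with larger $G$, which exists because $G<1$ and $G\to1$.

The first-order condition is $x=z+1/u(z)$, where $u=d\ln G/dz$. In the logit case,
$$u=P_0+\beta(1-\eta)(1-P_0).$$
The two terms are asymptotic to $q_0e^{-z}$ and $\beta Ke^{-\beta z}$, and their logarithmic derivatives tend to $-1$ and $-\beta$. In the uniform case, $\eta=1$ and $u=P_0$ for large $z$. In both cases $u'/u\to-m$.

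It follows that $1/u\sim x$ and $dx/dz=1-u'/u^2\sim mx$. For large $x$ the optimal $z(x)$ is therefore unique and smooth. Writing $g(x)=G(e^{z(x)})$, we have
$$z'\sim\frac1{mx},\qquad g\to1,\qquad (\ln g)'=uz'=O(x^{-2}),\qquad \frac{d\Pi}{dx}=g,\qquad \frac{d\Psi}{dx}=gz'.$$

Before building costs, both objectives grow logarithmically in the number of stations. So $N^*$ and $N^{**}$ exist and tend to infinity as $F_0\to0$. Compare each with its two neighboring integers. The mean and intermediate value theorems give reals $\nu^*,\nu^{**}$ within $1$ of $N^*,N^{**}$ such that
$$F_0\nu^*=g(x^*),\qquad F_0\nu^{**}=g(x^{**})\big(1+\omega z'(x^{**})\big).$$
Here $x^*=\ln(v_1\nu^*)$ and $x^{**}=\ln(v_1\nu^{**})$. These equations first give $x^{**}-x^*\to0$, and then
$$\frac{\nu^{**}}{\nu^*}=1+\frac{\omega+o(1)}{mx^*}.$$
Since $x^*\sim\ln N^*$ and $N^*/\ln N^*\to\infty$, the claim follows. ∎

## Appendix C. Proof of Theorem 3

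For $0\le s\le1$ and $\sigma<1$ we have $0\le(1-\sigma)s^2\le1-\sigma s$. The bracket in (3) then lies between $1$ and $\beta$, so $R$ has the sign of $\sigma s$.

For an admissible list,
$$\sigma\sum_ks_k<\bar\theta\quad\Longrightarrow\quad\sum_kR(s_k,\sigma)<\omega. \tag{7}$$
Otherwise, appending a sufficiently small share would contradict the definition of $\bar\theta$.

The following inequality will be used to evaluate $\bar\theta$.

**Lemma 2.** *Let $y_k\ge0$ and $T=\sum_ky_k$. If $T\le5/8$, then $\sum_kb(y_k)\le b(T)$. If $T\le3-\sqrt5$, then $\sum_kb(y_k)\le1$.*

*Proof.* For two terms with product $p$, expansion gives
$$b(T)-b(y_1)-b(y_2)=\frac{p\,[\,2(1-T)^2-T^3+Tp\,]}{D(T)D(y_1)D(y_2)},$$
$$1-b(y_1)-b(y_2)=\frac{(1-T)^2-(2T-1)p+p^2}{D(y_1)D(y_2)}.$$
The first expression is nonnegative for $T\le5/8$, which proves the first claim by induction.

Now let $T\le3-\sqrt5$. Among three or more terms, the two smallest sum to at most $2T/3<5/8$, so merging them does not decrease $\sum_k b(y_k)$. We may therefore assume two terms. Since $b$ increases on $[0,1]$, we may also assume $T=3-\sqrt5$.

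The second numerator decreases in $p$ on $[0,T^2/4]$, because $T^2/4<T-\frac12$. It vanishes at $p=T^2/4$, because $b(T/2)=\frac12$. Hence it is nonnegative. ∎

*Part 1.* Let $\mathcal C$ be any network with types $U_j\le V_j^*$, at least one strictly. Its attraction $Q$ is below $q^*$. If investor $j$ alone switches to $\mathcal C_j$, the attraction becomes some $q_j\in[Q,q^*]$. The equilibrium condition says
$$\pi(V_j^*,q^*)-F(\mathcal C_j^*)\ge\pi(U_j,q_j)-F(\mathcal C_j).$$
Write $R_j=R(s(U_j,q),\sigma(q))$. Summing over $j$ and using (4),
$$\begin{aligned}W(\mathcal C^*)-W(\mathcal C)&\ge\omega\int_Q^{q^*}\phi\,dq+\sum_j\big[\pi(U_j,q_j)-\pi(U_j,Q)\big]\\&\ge\int_Q^{q^*}\phi\Big[\omega-\sum_j\max\{R_j,0\}\Big]dq.\end{aligned}$$

For $Q<q<q^*$, (2) gives $\sum_js(U_j,q)<1-q_0/q$. If $\sigma(q)\le0$, every $R_j$ is nonpositive. If $\sigma(q)>0$, every $R_j$ is nonnegative and
$$\sigma(q)\sum_js(U_j,q)<\theta(q)<\theta^*\le\bar\theta,$$
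so (7) applies. In both cases the integrand is positive. Thus $W(\mathcal C)<W(\mathcal C^*)$, and this covers all proper subsets.

Now suppose replacing $\mathcal C_j^*$ by $A$ raises welfare. We have just excluded $v(A)<V_j^*$. If $v(A)=V_j^*$, only the building cost changes, and in equilibrium it cannot fall. So $v(A)>V_j^*$. By Theorem 1, $A$ gives investor $j$ a strictly higher operating profit. Since he does not prefer it, $F(A)>F(\mathcal C_j^*)$.

*Part 2.* Choose an admissible list with $\sum_kR(s_k,\sigma)>\omega$ and $\sigma\sum_ks_k<\bar\theta+\varepsilon$. Set
$$q_0=1-\sum_ks_k,\qquad V_k=s_ke^{1/(1-\sigma s_k)},$$
and choose $K$ so that $\sigma(1)$ equals the chosen $\sigma$. Incumbents with types $V_k$ then produce attraction $1$ and shares $s_k$.

Give incumbent $k$ exactly $M$ sites, each with $v_i=V_k/M$, where $M$ is large. Add an entrant who has one site, with $v_i=\zeta$. In the full network, let $Q_\zeta>1$ be the attraction and $p_\zeta>0$ the entrant's operating profit. As $\zeta\to0$, $Q_\zeta\to1$ and $p_\zeta\to0$.

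The entrant's combined effect on weighted consumer surplus and incumbents' profits is
$$E_\zeta=\int_1^{Q_\zeta}\phi\Big[\omega-\sum_kR\big(s(V_k,q),\sigma(q)\big)\Big]dq.$$
By continuity it is negative for small $\zeta$. Give all sites a common building cost $F_0$ with
$$\max\{0,\,p_\zeta+E_\zeta\}<F_0<p_\zeta.$$

There are finitely many networks. In each, an incumbent's operating gain from one more station is positive at $\zeta=0$ and continuous in $\zeta$. For small $\zeta$ it exceeds $F_0$, so building every site is strictly dominant for each incumbent. The entrant then strictly prefers to build. The full network is thus the unique equilibrium.

Closing the entrant's station raises welfare by $F_0-p_\zeta-E_\zeta>0$. Every social optimum is therefore a proper subset of the equilibrium, with fewer stations and a lower EV share. Taking $M$ large and then $\zeta$ small gives the bounds on $|\mathcal C^*|$, $\delta^*$ and $\theta^*$.

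*Part 3.* Take $s_1=s_2=y/\sigma$ with $(3-\sqrt5)/2<y<1/2$, and let $\sigma\uparrow1$. Then $\sum_kR\to2b(y)>1$. Hence $\bar\theta\le3-\sqrt5$ for every $\beta$. If $\beta\le1$, then $R\le b(\sigma s)$, and Lemma 2 gives the reverse inequality.

For $\beta\ge5/4$, the stated value $\theta_\beta$ is the root of $\beta b(\theta)=1$ in $(0,1)$. It is below $5/8$ because $b(5/8)=40/49>4/5$. If $\sigma\sum_ks_k\le\theta_\beta$, Lemma 2 gives
$$\sum_kR(s_k,\sigma)\le\beta\sum_kb(\sigma s_k)\le\beta b(\theta_\beta)=1.$$
Conversely, a single share $s\uparrow1$ with $\sigma$ slightly above $\theta_\beta$ gives $R\to\beta b(\sigma)>1$. So $\bar\theta=\theta_\beta$.

Finally, $R$ increases with $\beta$, and the admissible lists are the same for all $\beta\ge1$. Hence $\bar\theta\ge\theta_{5/4}>0.6$ for $1<\beta<5/4$. ∎

## Appendix D. Proof of Theorem 4

We may assume $\mathcal C^*\ne\emptyset$. Since $\beta\le1$, we have $h>0$, and (5) gives $h'<0$. Equation (1) becomes $ye^{1/(1-y)}=h(q)V$. Also, $\psi$ decreases on $[0,1)$ from $\psi(0)=1/e$, since
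$$(\ln\psi)'=-\frac1{(1-y)^2}+\frac{1-2y}{D(y)}\le0.$$
Together with (3) and (4), this gives four facts.

- **(F1)** $y(V,q)$ is nonincreasing in $q$ and lies in $[0,h(q)V/e]$. In particular, equilibrium markups are at least $1$.
- **(F2)** $y$ and $\pi$ are increasing and concave in $V$, and they vanish at $V=0$.
- **(F3)** $\kappa(V,q)$ is nondecreasing in $q$.
- **(F4)** $\pi_q\ge-\phi\,b(y)$ always, and $\pi_q\le0$ when $s\le1$.

The main step is to compare networks at a common attraction, even one that they do not generate. For a network $\mathcal C$ with types $U_j$, put
$$\mathcal W(\mathcal C,q)=\omega\Psi(q)+\sum_j\pi(U_j,q)-F(\mathcal C),\qquad Y(\mathcal C,q)=\sum_jy(U_j,q).$$
Then $W(\mathcal C)=\mathcal W(\mathcal C,Q(\mathcal C))$. By (2), $Y(\mathcal C,q)\ge\theta(q)$ exactly when $q\le Q(\mathcal C)$, with equality at $Q(\mathcal C)$. By (F4),
$$\partial_q\mathcal W\ge\phi(q)\Big[\omega-\sum_jb\big(y(U_j,q)\big)\Big]. \tag{8}$$

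**Lemma 3.** *If $Y(\mathcal C,q)<\min\{\bar\theta,1\}$, then $\partial_q\mathcal W(\mathcal C,q)>0$.*

*Proof.* Write $y_j=y(U_j,q)$ and suppose $\sum_jb(y_j)\ge\omega$. Drop the zero terms and append a small positive one, so that $\sum b(y_j)>\omega$ and $\sum y_j<\min\{\bar\theta,1\}$. For $\sigma$ near $1$, the shares $s_j=y_j/\sigma$ form an admissible list with $\sum R(s_j,\sigma)>\omega$. This contradicts the definition of $\bar\theta$. So the right side of (8) is positive. ∎

**Lemma 4.** *If $A$ is a portfolio of investor $j$ with $v(A)\le V_j^*$, then*
$$F(\mathcal C_j^*)-F(A)\le\pi(V_j^*,q^*)-\pi(v(A),q^*). \tag{9}$$
*If also $T\subseteq\mathcal C_j^*\setminus A$ and $v(A\cup T)\le V_j^*$, then*
$$F(T)\le\pi(v(A\cup T),q^*)-\pi(v(A),q^*). \tag{10}$$

*Proof.* A deviation to $A$ produces an attraction $q_A\le q^*$, and $s(v(A),q)<1$ for $q\ge q_A$. By (F4), its operating profit is at least $\pi(v(A),q^*)$. The equilibrium condition gives (9).

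Applying (9) to $\mathcal C_j^*\setminus T$ gives $F(T)\le\pi(V_j^*,q^*)-\pi(V_j^*-v(T),q^*)$. Since $v(A)\le V_j^*-v(T)$, concavity gives (10). ∎

*Part 1.* Let $\mathcal C$ be any network with attraction $Q<q^*$. We construct a strictly better one. For $q\in[Q,q^*]$, (F1) gives $Y(\mathcal C,q)\le\theta(Q)<\theta^*$. Lemma 3 then gives $W(\mathcal C)<\mathcal W(\mathcal C,q^*)$.

Treat the investors with $U_j<V_j^*$ one after another. For each, add sites of $\mathcal C_j^*\setminus\mathcal C_j$ one at a time, stopping when none remains or the next would take his type above $V_j^*$. Then replace his whole portfolio by $\mathcal C_j^*$. This produces a finite sequence of networks with three properties.

- By Lemma 4 with $A=\mathcal C_j$, every network in the sequence has $\mathcal W(\cdot,q^*)\ge\mathcal W(\mathcal C,q^*)$.
- Each step, including a replacement, raises one type by at most $\max_{i\in\mathcal C^*}v_i$. By (F2), it raises $Y(\cdot,q^*)$ by at most $\delta^*$.
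- At the end every type is at least $V_j^*$, so $Y(\cdot,q^*)\ge\theta^*$.

Let $\tilde{\mathcal C}$ be the first network in the sequence with $Y(\tilde{\mathcal C},q^*)\ge\theta^*$. Then $Q(\tilde{\mathcal C})\ge q^*$, and $Y(\tilde{\mathcal C},q)<\theta^*+\delta^*$ for all $q\ge q^*$. Lemma 3 applies again, and
$$W(\mathcal C)<\mathcal W(\mathcal C,q^*)\le\mathcal W(\tilde{\mathcal C},q^*)\le W(\tilde{\mathcal C}).$$
Hence $q^{**}\ge q^*$, and so $\eta^{**}\ge\eta^*$.

*Part 2.* Write $\mathcal C=\mathcal C^{**}$, with types $U_k$ and attraction $Q$. The threshold $\bar\theta$ is nondecreasing in $\omega$, so $\bar\theta\ge3-\sqrt5$. Since $\theta^*+\delta^*\le2/7$, part 1 gives $Q\ge q^*$.

Suppose $F(\mathcal C)<F(\mathcal C^*)$. Let $\Pi_k'$ be investor $k$'s operating profit if he alone switches to $\mathcal C_k$. Summing the equilibrium conditions gives
$$\sum_k\Pi_k'<\sum_k\Pi_k^*. \tag{11}$$

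We first show that $\mathcal C$ is small. Write $h^*=h(q^*)$ and $\phi^*=\phi(q^*)$, and put
$$X=\frac{h^*}{e}\sum_kV_k^*,\qquad Z=\frac{h^*}{e}\sum_kU_k,\qquad \hat q=q_0+\frac{X+Z}{h^*}.$$
The numbers $y_k^*=y(V_k^*,q^*)$ sum to $\theta^*\le1/7$, so
$$X=\sum_ky_k^*e^{y_k^*/(1-y_k^*)}\le\theta^*e^{1/6}.$$
Hence $X<0.17$ and $X-\theta^*<0.026$.

After switching, investor $k$ could set markup $1$. His rivals' markups are at least $1$, so the attraction would be at most $\hat q$. As $\phi$ is decreasing, $\Pi_k'\ge U_k\phi(\hat q)/e$. On the other hand, $te^{-t}\le1/e$ gives $\Pi_k^*\le V_k^*\phi^*/e$. Thus (11) implies $Z<X\phi^*/\phi(\hat q)$.

The function $1/\phi=q+Kq^{1-\beta}$ is concave, so
$$\frac{\phi^*}{\phi(\hat q)}\le1+h^*(\hat q-q^*)=1+X+Z-\theta^*.$$
Therefore $Z<0.17(1.026+Z)$, which gives
$$Z<0.22,\qquad X+Z<0.39,\qquad \phi(\hat q)>0.8\,\phi^*.$$

We now improve on $\mathcal C$. By (11) and Theorem 1, some investor has $\Delta=V_j^*-U_j>0$. Replace $\mathcal C_j$ by $\mathcal C_j^*$, and call the result $\mathcal C'$. Its attraction $Q'$ satisfies $q^*\le Q<Q'\le\hat q$.

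For $V\le V_j^*$ we have $y(V,Q)\le1/7$, and $\psi(1/7)=\frac{49}{43}e^{-7/6}>0.96/e$. By (4) and (9),
$$\mathcal W(\mathcal C',Q)-\mathcal W(\mathcal C,Q)\ge(0.8\cdot0.96-1)\frac{\phi^*\Delta}{e}.$$
By (2), (F3) and (4),
$$Q'-Q\ge\kappa(V_j^*,Q)-\kappa(U_j,Q)\ge\frac{36}{49}\cdot\frac{0.96\,\Delta}{e}.$$
On $[Q,Q']$, (F1) gives $Y(\mathcal C',q)\le X+Z<0.39$. Since $b(y)\le4y/3$ and $\omega\ge1$, (8) gives $\partial_q\mathcal W(\mathcal C',q)\ge0.48\cdot0.8\,\phi^*$ there.

Combining the last three estimates,
$$W(\mathcal C')-W(\mathcal C)\ge\frac{\phi^*\Delta}{e}\left[0.8\cdot0.96\left(1+0.48\cdot\frac{36}{49}\right)-1\right]>0.03\,\frac{\phi^*\Delta}{e}>0.$$
This contradicts the optimality of $\mathcal C$. ∎
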